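\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hu}{\hat u}
\newcommand{\hv}{\hat v}
\newcommand{\hb}{\hat\beta}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\Hto}{\overset{d_H}{\longrightarrow}}
\DeclareMathOperator{\parl}{par}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\title{Weak pattern convergence for tame penalties\\ and the necessity of the Hausdorff condition}
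\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-differentiable penalties give an estimator a pattern, such as a support, a set of clusters, or a rank. For polyhedral penalties like SLOPE, the limiting law of the pattern is obtained by plugging in the weak limit of the rescaled error. The original proof of this fact uses Hausdorff convergence of the penalty subdifferentials. We ask whether that convergence is necessary, and what becomes of the pattern without it. We show that for every tame (for instance, semialgebraic) convex penalty, every tame pattern converges in distribution, under the quadratic, Huber, quantile and many other losses. The limit is a function of the limiting error and the limiting subgradient. The plug-in rule is correct for all patterns if and only if the subdifferentials converge at almost every value of the limiting error. If this holds for every signal, the kinks of the penalty lie in finitely many hyperplanes. For Gaussian least squares, the criterion extends to every convex penalty whose subdifferential at the signal is a polytope. A counterexample shows that it does not extend to all convex penalties.
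\end{abstract}

\section{Introduction}

Let $y=X\beta^0+\varepsilon$ be a linear model with $n$ observations and a fixed number $p$ of coefficients, estimated by
\begin{equation}\label{estimator}
\hb_n\in\argmin_{\beta\in\R^p}\ \sum_{i=1}^n g(y_i,X_i,\beta)+\sqrt n\,f(\beta).
\end{equation}
Here $g$ is a loss function and $f:\R^p\to\R$ is a convex penalty. The kinks of $f$ force $\hb_n$ onto sets of lower dimension. The Lasso sets coefficients to zero, SLOPE \cite{slope} also ties their absolute values, group SLOPE \cite{gslope} ties the norms of blocks, and the nuclear norm lowers the rank of a matrix. Such discrete features form the pattern of the estimator. Error rates like the false discovery rate (FDR) are determined by its law.

By the argument of Knight and Fu \cite{KF}, the error $\hu_n=\sqrt n(\hb_n-\beta^0)$ converges in distribution to
\begin{equation}\label{limit}
\hu=\argmin_u\ \tfrac12u^TCu-u^TW+f'(\beta^0;u),
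\end{equation}
where $C\succ0$, the vector $W$ is Gaussian, and $f'$ is the directional derivative. This suggests approximating the pattern of $\hb_n$ by the pattern of $\beta^0+\hu/\sqrt n$. We call this the \emph{plug-in rule}. It needs a proof, because patterns are discontinuous.

Hejn\'y, Wallin and Bogdan \cite{HWB23} proved the rule for SLOPE and its robust versions. For the quadratic loss they also showed that $\Prob[\hu_n\in A]\to\Prob[\hu\in A]$ for all convex sets $A$, whenever $f$ is a polyhedral function plus a smooth one. Their proofs rest on the convergence
\begin{equation}\label{hausdorff}
\partial f(\beta^0+u/\sqrt n)\Hto\partial_uf'(\beta^0;u)
\end{equation}
in the Hausdorff distance $d_H$. They observed that the conclusion fails for $f(x)=\max\{x_1^2,x_2\}$, and attributed this to the non-linearity of the pieces.

The theory was developed in \cite{HWBK24}, extended to further losses in \cite{HWB25}, and applied to graphical SLOPE in \cite{graph}. In these works the non-smooth part of the penalty remains polyhedral. For other penalties, the results known to us mainly concern recovery of the true pattern. Bach \cite{Bach1,Bach2} treats the group Lasso and the nuclear norm, including the limiting probability of recovery in the scaling (\ref{estimator}). Partly smooth penalties under stronger penalization are treated in \cite{VPF}, and \cite{FMP} bounds the selected pattern from both sides.

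Two questions suggest themselves. Is (\ref{hausdorff}) only a device of the proof, or is it the exact reason why the plug-in rule works? When it fails, does the pattern still have a limiting law? We answer both for the following class.

\begin{definition}
Fix an o-minimal structure on the real field \cite{vdD,vdDM}. A set or function is \emph{tame} if it is definable in this structure. A \emph{pattern} is a map $\pi$ from $\R^p$ to a finite set whose level sets are tame. Its plug-in limit is $\pi_{\beta^0}(u)=\lim_{t\downarrow0}\pi(\beta^0+tu)$.
\end{definition}

The reader may take ``tame'' to mean ``semialgebraic''. This already includes all the penalties above, with their sums, maxima and compositions with linear maps. The support, the SLOPE pattern and the rank are semialgebraic patterns.

For tame $f$ we prove that every pattern has a limiting law. In general the limit depends on $\hu$ and on the limiting subgradient $\hv=W-C\hu$. The plug-in rule holds for all patterns exactly when (\ref{hausdorff}) holds at $u=\hu$ almost surely, a condition that does not depend on the design or the loss. The difference can be large. In Example~\ref{sparse low rank}, with a standard penalty for sparse low-rank matrices, the plug-in rule gives a certain false discovery the probability $0.012$, while the true limit is $0.365$. We also determine how much linearity is needed. For a tame maximum of finitely many differentiable convex functions, convergence on convex sets holds at every $\beta^0$ if and only if the kinks lie in finitely many hyperplanes.

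We borrow two ideas from optimization. Dimension counting on the graph of the subdifferential is used in \cite{BDL,DIL} to study generic linear perturbations of one tame problem. We apply it to a family of problems that degenerates as $n\to\infty$. The sufficiency half of Proposition~\ref{cellwise} is a variant of the identification of active manifolds \cite{HL}; compare also the proof of Theorem 3.1 in \cite{HWB25}.

\subsection{Overview}

Section 2 reduces a general loss to a quadratic one. Section 3 studies Hausdorff limits of subdifferentials and the law of $(\hu,\hv)$. In Section 4 we prove that all patterns converge (Theorem~\ref{all patterns}) and compute several limits. Section 5 contains the necessary and sufficient condition (Theorem~\ref{criterion}) and its geometric consequences (Theorem~\ref{flat}). Section 6 removes tameness when $\partial f(\beta^0)$ is a polytope. The Appendix gives a convex penalty that satisfies (\ref{hausdorff}) for all $\beta^0$ and $u$, although the support of $\hb_n$ has no limiting law.

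\section{Asymptotic distribution of the error and its subgradient}

Put $t_n=n^{-1/2}$ and
\[
f_t(u)=\frac{f(\beta^0+tu)-f(\beta^0)}{t}\quad(t>0),\qquad f_0(u)=f'(\beta^0;u).
\]
Then $\partial f_t(u)=\partial f(\beta^0+tu)$ for $t>0$, and $\partial f_0(u)$ is the face of $\partial f(\beta^0)$ exposed by $u$. Since $f_t\to f_0$ pointwise, Theorem 24.5 in \cite{Rock} gives, for every $\delta>0$,
\begin{equation}\label{outer}
\partial f_t(u')\subset\partial f_0(u)+B_\delta(0)\qquad\text{for all }(t,u')\text{ close to }(0,u).
\end{equation}
Thus (\ref{hausdorff}) can fail only because the subdifferentials on the left are too small.

For $t\ge0$, let $P_t(w)$ be the minimizer of $\frac12u^TCu-u^Tw+f_t(u)$, so that
\begin{equation}\label{kkt}
u=P_t(w)\iff w-Cu\in\partial f_t(u).
\end{equation}
Monotonicity of $\partial f_t$ shows that $P_t$ is Lipschitz with constant $\|C^{-1}\|$. Hence $(u,v)\mapsto Cu+v$ is a bi-Lipschitz bijection from the graph of $\partial f_t$ onto $\R^p$. This is Minty's parametrization. Every $P_t$ vanishes on $\partial f(\beta^0)$, so the family is locally bounded. Together with (\ref{outer}) and (\ref{kkt}), this gives $P_t(w')\to P_0(w)$ as $(t,w')\to(0,w)$.

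\medskip
\noindent\textbf{Assumption (A).} There are a matrix $C\succ0$, a non-degenerate Gaussian vector $W$, and random vectors $v_n\in\partial f(\hb_n)$ such that
\[
W_n:=C\hu_n+v_n\dto W.
\]
We write (A$_{TV}$) if this convergence holds in total variation.
\medskip

To verify (A), expand the loss as
\[
\sum_{i=1}^n\big[g(y_i,X_i,\beta^0+t_nu)-g(y_i,X_i,\beta^0)\big]=\tfrac12u^TCu-u^TW_n^0+R_n(u),\qquad W_n^0\dto W.
\]

\begin{lemma}\label{losses}
Assumption (A) holds in each of the following cases:
\begin{enumerate}
\item[i)] $g$ is convex in $\beta$, and $R_n(u)\to0$ in probability for every $u$;
\item[ii)] $\hu_n$ is tight, and the Lipschitz constant of $R_n$ on each ball tends to $0$ in probability.
\end{enumerate}
Assumption (A$_{TV}$) holds for the quadratic loss if $C_n=X^TX/n\to C$ in probability and $\varepsilon\sim\mathcal N(0,\sigma^2\mathbb I_n)$ is independent of $X$.
\end{lemma}

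\begin{proof}
In case ii), take a large ball and let $L_n$ be the Lipschitz constant of $R_n$ on it. If $\hu_n$ lies in its interior, then $\hu_n$ is a local, and hence global, minimizer of the convex function
\[
\tfrac12u^TCu-u^TW_n^0+f_{t_n}(u)+L_n\|u-\hu_n\|.
\]
So the point $v_n$ of $\partial f_{t_n}(\hu_n)$ nearest to $W_n^0-C\hu_n$ satisfies $\|W_n-W_n^0\|\le L_n$. This gives (A).

In case i), the convex functions $\frac12u^TCu+R_n(u)$ converge to $\frac12u^TCu$ locally uniformly in probability \cite{Pollard91}. By Theorem 24.5 in \cite{Rock}, applied along almost surely convergent subsequences, their subgradients converge to $Cu$ locally uniformly in probability. This is the Lipschitz condition in ii). The penalized objective is convex and vanishes at $0$. With probability close to one it is positive on a large sphere. Hence $\hu_n$ is tight.

For the quadratic loss take $W_n^0=X^T\varepsilon/\sqrt n$ and $v_n=W_n^0-C_n\hu_n$. By (\ref{kkt}), $W_n^0=\Psi_n(W_n)$, where $\Psi_n(w)=w+(C_n-C)P_{t_n}(w)$. Pass to a subsequence with $C_n\to C$ almost surely, and condition on the designs. For large $n$, the map $\Psi_n$ is a bi-Lipschitz bijection. It tends to the identity, and its Jacobian tends to $1$ uniformly. Since $W_n^0\sim\mathcal N(0,\sigma^2C_n)$, the density of $W_n$ converges almost everywhere to that of $\mathcal N(0,\sigma^2C)$. Scheff\'e's lemma finishes the proof.
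\end{proof}

\begin{remark}
Case i) holds for convex losses under Pollard's conditions \cite{Pollard85}. It covers the quadratic, Huber and quantile losses; see Section 5 of \cite{HWB23}. Case ii) covers the stochastically Lipschitz differentiable losses in Theorem 3.1 of \cite{HWB25}. A differentiable convex summand of the penalty can be moved into the loss, where it shifts the mean of $W$. Such a summand therefore need not be tame.
\end{remark}

Under (A), relation (\ref{kkt}) gives the exact identity
\begin{equation}\label{exact}
\hu_n=P_{t_n}(W_n).
\end{equation}
All quantities of interest are thus functions of $W_n$. By Skorokhod's theorem we assume from now on that $W_n\to W$ almost surely. Then
\[
(\hu_n,v_n)\longrightarrow(\hu,\hv):=\big(P_0(W),\,W-CP_0(W)\big)\qquad\text{almost surely.}
\]

\section{Subdifferential and tameness}

We use the following standard facts; see \cite{vdD} and Section 4 of \cite{vdDM}. By a \emph{cell} we mean a tame $C^2$ submanifold that is tamely $C^2$-diffeomorphic to some $\R^d$. The words ``null'' and ``almost every'' refer to its $d$-dimensional volume, which for $d=0$ is the counting measure.
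\begin{itemize}
\item Whatever is defined from tame objects by a first-order formula is tame. In particular, if $f$ is tame, then so are $f_0$, the graph of $\partial f$, and $(t,w)\mapsto P_t(w)$.
\item Given finitely many tame sets and functions, there is a finite partition of the space into cells such that each set is a union of cells and each function is $C^2$ on each cell.
\item A non-empty tame set satisfies $\dim(\overline A\setminus A)<\dim A$. If all fibers of a tame surjection $A\to A'$ have dimension $k$, then $\dim A=\dim A'+k$.
\item A tame subset of a cell $M$ either has dimension less than $\dim M$ and is null, or has non-empty interior in $M$. Its boundary in $M$ has dimension less than $\dim M$.
\end{itemize}

\subsection{Hausdorff limits}

\begin{lemma}\label{stabilization}
Let $M$ be a cell and let $\varphi:(0,1)\times M\to\R$ be tame. For almost every $u\in M$, the function $\varphi(t,u')$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$ and $u'\to u$ in $M$. In particular, if $\varphi$ takes finitely many values, it is constant near $(0,u)$.
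\end{lemma}

\begin{proof}
We may take $M=\R^d$. For rational $q$, let $Z_q$ be the boundary of $\{\varphi<q\}$ in $(0,1)\times\R^d$. Then $\dim Z_q\le d$, so $\dim(\overline{Z_q}\setminus Z_q)<d$. Hence the set $N_q=\{u:(0,u)\in\overline{Z_q}\}$ is null.

Let $u\notin\bigcup_qN_q$. For each $q$, some connected set $(0,\delta)\times B_\delta(u)$ misses $Z_q$. On it, $\varphi<q$ holds everywhere or nowhere. So no rational number lies strictly between the lower and upper limits of $\varphi$ at $(0,u)$.
\end{proof}

\begin{lemma}\label{D}
Let $f$ be tame. For every $u$ the Hausdorff limit
\[
D(u)=\lim_{t\downarrow0}\partial f(\beta^0+tu)
\]
exists and is a compact convex subset of $\partial f_0(u)$. For every cell $M$ and almost every $u\in M$, we have $\partial f_t(u')\Hto D(u)$ as $t\downarrow0$ and $u'\to u$ in $M$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{stabilization} to $\varphi(t,u')=\max\{\langle v,e\rangle:v\in\partial f_t(u')\}$ for each $e\in\mathbb Q^p$, first on the cell $\{u\}$ and then on $M$. By (\ref{outer}) the sets are uniformly bounded near $(0,u)$. Convergence of their support functions on a dense set therefore implies Hausdorff convergence. The inclusion also follows from (\ref{outer}).
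\end{proof}

\subsection{Attainable cells}

Let $f$ be tame and put $k(u)=\dim\partial f_0(u)$. Note that $k(tu)=k(u)$ for $t>0$. Fix a finite partition of $\R^p$ into cells on each of which $f_0$ is $C^2$ and $k$ is constant. Let $M(u)$ denote the cell containing $u$, and write $\parl A$ for the span of $A-A$.

If $u$ lies in a cell $M$, all vectors in $\partial f_0(u)$ have the same component in the tangent space $T_uM$, namely the gradient of $f_0|_M$. Consequently
\begin{equation}\label{normal}
\parl\partial f_0(u)\subset(T_uM)^\perp,\qquad k(u)\le p-\dim M.
\end{equation}
We call $M$ \emph{attainable} if equality holds in (\ref{normal}).

\begin{lemma}\label{law}
\leavevmode
\begin{enumerate}
\item[i)] The cell $M(\hu)$ is almost surely attainable. For an attainable $M$, a Borel property of $(\hu,\hv)$ holds almost surely on $\{\hu\in M\}$ if and only if it holds for almost every $u\in M$ and almost every $v\in\partial f_0(u)$.
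\item[ii)] Almost surely, $\hv$ lies in the relative interior of $\partial f_0(\hu)$.
\item[iii)] Almost surely, $k(u)<k(\hu)$ for all $u\notin M(\hu)$ sufficiently close to $\hu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pair $(\hu,\hv)$ is a bi-Lipschitz image of $W$. Its law therefore has the same null sets as the $p$-dimensional Hausdorff measure on the graph of $\partial f_0$. Over $M$, this graph lies in the $p$-dimensional $C^1$ manifold
\[
\{(u,v):u\in M,\ v\in\nabla(f_0|_M)(u)+(T_uM)^\perp\},
\]
which is locally the product of $M$ and $\R^{p-\dim M}$. The fiber $\partial f_0(u)$ has positive volume in the second factor exactly when $M$ is attainable. Fubini's theorem gives i). Since the relative boundary of a convex set is null, ii) follows.

For iii), let $M$ be attainable and let $M'$ be another cell. If $\dim M'>\dim M$, then $k$ is smaller on $M'$ than on $M$, by (\ref{normal}). Otherwise $M\cap\overline{M'}\subset\overline{M'}\setminus M'$ has dimension less than $\dim M$, and $\hu$ avoids it by i).
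\end{proof}

In particular, the null sets of the law of $\hu$ depend only on $f$ and $\beta^0$.

\section{Weak pattern convergence}

Let $\pi$ be a pattern and let $\pp$ be one of its values. Define $\Gamma_\pp$ as the set of all limits of sequences $(u_j,v_j)$ such that, for some $s_j\downarrow0$,
\begin{equation}\label{Gamma}
\pi(\beta^0+s_ju_j)=\pp,\qquad v_j\in\partial f(\beta^0+s_ju_j).
\end{equation}
By (\ref{outer}), $\Gamma_\pp$ lies in the graph of $\partial f_0$. Its definition involves neither the design nor the loss.

\begin{theorem}\label{all patterns}
Let $f$ be tame and convex, assume (A), and let $\pi$ be any pattern. Almost surely there is exactly one value $\pp=\pi^*_{\beta^0}(\hu,\hv)$ with $(\hu,\hv)\in\Gamma_\pp$, and
\[
\big(\hu_n,\pi(\hb_n)\big)\dto\big(\hu,\pi^*_{\beta^0}(\hu,\hv)\big).
\]
In particular,
\[
\Prob[\pi(\hb_n)=\pp]\longrightarrow\Prob\big[W\in\{Cu+v:(u,v)\in\Gamma_\pp\}\big].
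\]
The same holds for $\pi(\hu_n)$ if the first condition in (\ref{Gamma}) is replaced by $\pi(u_j)=\pp$.
\end{theorem}

\begin{proof}
The function $\varphi(t,w)=\pi(\beta^0+tP_t(w))$ is tame and takes finitely many values. By Lemma~\ref{stabilization} with $M=\R^p$, it is almost surely constant near $(0,W)$.

Substitute $w_j=Cu_j+v_j$ in (\ref{Gamma}) and use (\ref{kkt}). This shows that $(\hu,\hv)\in\Gamma_\pp$ if and only if $\varphi(s_j,w_j)=\pp$ along some sequence $(s_j,w_j)\to(0,W)$. So the constant value is the only such $\pp$. By (\ref{exact}), $\pi(\hb_n)=\varphi(t_n,W_n)$, which equals this value for all large $n$. For the last assertion use $\varphi(t,w)=\pi(P_t(w))$.
\end{proof}

\subsection{Pattern attainability and FDR}

\begin{corollary}
Under the assumptions of Theorem~\ref{all patterns}, the limit of $\Prob[\pi(\hb_n)=\pp]$ is positive if and only if $\dim\Gamma_\pp=p$. The attainable values are thus the same for all designs and losses satisfying (A). Moreover, the FDR of $\hb_n$ converges.
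\end{corollary}

\begin{proof}
The map $(u,v)\mapsto Cu+v$ is injective on the tame set $\Gamma_\pp$, so it preserves its dimension. The FDR is the expectation of a function of the support.
\end{proof}

\begin{example}[Sparse and low-rank matrices]\label{sparse low rank}
On $2\times2$ matrices consider the penalty $f(B)=\alpha\|B\|_*+\lambda\sum_{ij}|B_{ij}|$ of \cite{RSV}, with $\alpha,\lambda>0$. Let $\beta^0=\operatorname{diag}(1,0)$, $C=\mathbb I$ and $W\sim\mathcal N(0,\mathbb I)$. From the identity $\|B\|_*^2=\sum_{ij}B_{ij}^2+2|\det B|$ we obtain
\[
f_0(u)=(\alpha+\lambda)u_{11}+\lambda|u_{12}|+\lambda|u_{21}|+(\alpha+\lambda)|u_{22}|.
\]
Thus $\hu_{22}=0$ if and only if $|W_{22}|\le\alpha+\lambda$, and in that case $\hv_{22}=W_{22}$. The same identity shows that, as $B\to\beta^0$, every $v\in\partial f(B)$ satisfies
\[
v_{12}=\lambda s_{12}+o(1),\qquad v_{21}=\lambda s_{21}+o(1),\qquad v_{22}=\alpha\theta+\lambda s_{22}+o(1).
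\]
Here $s_{ij}$ and $\theta$ are subgradients of $|\cdot|$ at $B_{ij}$ and at $\det B$. Take $B=\hb_n$ with $n$ large, suppose that $|W_{22}|<\alpha+\lambda$, and disregard null events.

If $\min(|W_{12}|,|W_{21}|)<\lambda$, then $B_{12}B_{21}=0$, so $\det B$ has the sign of $B_{22}$. A non-zero $B_{22}$ would force $|v_{22}|=\alpha+\lambda+o(1)$. Hence $B_{22}=0$.

Otherwise $B_{12}B_{21}\ne0$, and by symmetry we may take it positive. As $B_{22}$ increases, it passes through $0$ before $\det B$ does. Apart from three isolated values of $\hv_{22}$, the only possibilities are
\[
B_{22}=0\ \text{ and }\ |\hv_{22}+\alpha|<\lambda,\qquad\text{or}\qquad\det B=0\ \text{ and }\ |\hv_{22}-\lambda|<\alpha.
\]
So the estimator is either sparse or of rank one. The choice is made by $\hv_{22}$, while $\hu_{22}=0$ in both cases. With $Z\sim\mathcal N(0,1)$ and $r=\Prob[|Z|>\lambda]^2$, we conclude that
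\[
\Prob[\hb_{n,22}=0]\longrightarrow(1-r)\,\Prob[|Z|\le\alpha+\lambda]+r\,\Prob[|Z+\alpha|\le\lambda].
\]
For $\alpha=2$ and $\lambda=1/2$ this is $0.635$, whereas $\Prob[\hu_{22}=0]=0.988$.
\end{example}

\subsection{Rank and group patterns}

The limit is explicit when a smooth change of variables straightens the kinks.

\begin{proposition}\label{straighten}
Assume (A). Suppose that near $\beta^0$ the convex penalty has the form $f=s+\phi\circ F$. Here $s$ and $F$ are $C^1$, $F(\beta^0)=0$, the derivative $L=DF(\beta^0)$ maps onto $\R^m$, and $\phi:\R^m\to\R$ is tame, convex and positively homogeneous. Then $\Prob[F(\hb_n)\in A]\to\Prob[L\hu\in A]$ for every tame cone $A$.
\end{proposition}

\begin{proof}
Put $z_n=\sqrt nF(\hb_n)$. By the chain rule (Theorem 10.6 in \cite{RW}) and homogeneity,
\[
v_n=\nabla s(\hb_n)+DF(\hb_n)^T\zeta_n,\qquad \zeta_n\in\partial\phi(z_n).
\]
Hence $z_n=\operatorname{prox}_\phi(z_n+\zeta_n)$. Since $L^T$ is injective, $(z_n,\zeta_n)\to(L\hu,\hat\zeta)$, where $\hv=\nabla s(\beta^0)+L^T\hat\zeta$.

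The boundary $Z$ of $\operatorname{prox}_\phi^{-1}(A)$ has dimension less than $m$. On the graph of $\partial f_0$, the sum $Lu+\zeta$ determines both $Lu$ and $\zeta$. So the points with $Lu+\zeta\in Z$ form a tame set of dimension less than $m+\dim\ker L=p$, which has probability zero. The Portmanteau theorem gives the claim.
\end{proof}

\begin{example}
Let $f$ be the nuclear norm and $r=\rank\beta^0$. Near $\beta^0$, choose orthonormal bases $A_1(B)$ and $A_2(B)$, smoothly in $B$, for the orthogonal complements of the leading $r$ left and right singular vectors. Take $F(B)=A_1(B)^TBA_2(B)$ and $\phi=\|\cdot\|_*$, and let $s$ be the sum of the leading $r$ singular values. Then
\[
\rank\hb_n\dto r+\rank\big(A_1(\beta^0)^T\hu\,A_2(\beta^0)\big).
\]
For group SLOPE, $f=J_\lambda\circ N$, where $J_\lambda$ is the SLOPE norm and $N(\beta)$ is the vector of group norms. Let $F$ list $\|\beta_G\|-\|\beta^0_G\|$ for the non-zero groups of $\beta^0$, and $\beta_G$ for the others. With $\mathbf{patt}$ the SLOPE pattern, we get $\mathbf{patt}(N(\hb_n))\dto\mathbf{patt}_{N(\beta^0)}(N'(\beta^0;\hu))$.
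\end{example}

\section{The Hausdorff condition}

We say that $f$ satisfies the Hausdorff condition at $\beta^0$ if
\begin{equation}\tag{H}
d_H\big(\partial f(\beta^0+\hu/\sqrt n),\ \partial f_0(\hu)\big)\longrightarrow0\quad\text{in probability.}
\end{equation}
For tame $f$, Lemmas \ref{D} and \ref{law} show that (H) means $D(u)=\partial f_0(u)$ almost everywhere on every attainable cell. It is therefore a property of $f$ and $\beta^0$ alone.

\begin{theorem}\label{criterion}
Let $f$ be tame and convex, and assume (A). The following are equivalent:
\begin{enumerate}
\item[i)] condition (H) holds;
\item[ii)] $\Prob[\hu_n\in A]\to\Prob[\hu\in A]$ for every tame set $A$;
\item[iii)] $\pi(\hb_n)\dto\pi_{\beta^0}(\hu)$ for every pattern $\pi$;
\item[iv)] $\E\,k(\hu_n)\to\E\,k(\hu)$.
\end{enumerate}
Under (A$_{TV}$), they are also equivalent to
\begin{enumerate}
\item[v)] $\hu_n\to\hu$ in total variation.
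\end{enumerate}
If every attainable cell is an open subset of a linear subspace, then i)--iv) are also equivalent to each of
\begin{enumerate}
\item[vi)] $\Prob[\hu_n\in A]\to\Prob[\hu\in A]$ for every convex Borel set $A$;
\item[vii)] $\Prob[\hu_n\in H]\to\Prob[\hu\in H]$ for every hyperplane $H$ through the origin.
\end{enumerate}
\end{theorem}

The proof proceeds one cell at a time, and we prepare it with two steps.

\begin{proposition}\label{cellwise}
Let $f$ be tame, assume (A), and let $M$ be attainable. Then
\[
D(u)=\partial f_0(u)\text{ for almost every }u\in M\iff\Prob[\hu\in M,\ \hu_n\notin M]\to0.
\]
\end{proposition}

\begin{proof}
Assume the left side. Fix an outcome with $\hu\in M$ at which $D(\hu)=\partial f_0(\hu)$, $(\hu_n,v_n)\to(\hu,\hv)$, and the conclusions of Lemmas \ref{D} and \ref{law} hold. Suppose that $\hu_n\notin M$ infinitely often.

For large $n$ there is a nearest point $u_n'$ to $\hu_n$ in $M$. It satisfies $u_n'\to\hu$ and $\hu_n-u_n'\perp T_{u_n'}M$. Along a subsequence,
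\[
\frac{\hu_n-u_n'}{\|\hu_n-u_n'\|}\longrightarrow e\in(T_{\hu}M)^\perp=\parl\partial f_0(\hu).
\]
By Lemma~\ref{law} ii), $\hv+\delta e\in\partial f_0(\hu)$ for some $\delta>0$. By Lemma~\ref{D} there are $v_n'\in\partial f_{t_n}(u_n')$ with $v_n'\to\hv+\delta e$. Monotonicity gives $\langle v_n-v_n',\hu_n-u_n'\rangle\ge0$. Dividing by $\|\hu_n-u_n'\|$ and passing to the limit, we get $-\delta\ge0$, a contradiction.

Now assume the right side. Along a subsequence, almost surely on $\{\hu\in M\}$, we have $\hu_n\in M$ eventually. Since $v_n\in\partial f_{t_n}(\hu_n)$, Lemma~\ref{D} gives $\hv\in D(\hu)$. By Lemma~\ref{law} i), for almost every $u\in M$ the closed set $D(u)$ contains almost every point of $\partial f_0(u)$. Hence it equals $\partial f_0(u)$.
\end{proof}

The second step holds for any convex $f$. Statement vii) implies
\begin{equation}\label{subspace}
\Prob[\hu\in U,\ \hu_n\notin U]\to0\qquad\text{for every linear subspace }U.
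\end{equation}
Indeed, a hyperplane $H$ is closed, so $\Prob[\hu\notin H,\hu_n\in H]\to0$. Then vii) gives $\Prob[\hu\in H,\hu_n\notin H]\to0$, and $U$ is an intersection of finitely many hyperplanes.

\begin{proof}[Proof of Theorem \ref{criterion}]
By Proposition~\ref{cellwise}, i) is equivalent to
\begin{equation}\label{same cell}
\Prob[\hu_n\in M(\hu)]\to1.
\end{equation}
Assume (\ref{same cell}). On each attainable cell apply Lemma~\ref{stabilization} to $\mathbf 1_A(u)$ and to $\pi(\beta^0+tu)$. By Lemma~\ref{law} i), both functions are almost surely constant near $(0,\hu)$ within $(0,1)\times M(\hu)$. This proves ii) and iii).

Statement ii) implies iv), because $k$ is a pattern. Statement iii) implies iv) on taking $\pi(\beta)=k(\beta-\beta^0)$. By Lemma~\ref{law} iii), almost surely
\[
k(\hu)-k(\hu_n)\ge\mathbf 1\{\hu_n\notin M(\hu)\}\qquad\text{for all large }n.
\]
As $k$ is bounded, iv) implies (\ref{same cell}). So i)--iv) are equivalent.

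Next suppose that the attainable cells are open subsets of linear subspaces. The boundary of a convex set within a subspace is null, so (\ref{same cell}) implies vi). Trivially vi) implies vii), and vii) implies (\ref{same cell}) by (\ref{subspace}).

Clearly v) implies ii). It remains to deduce v) from i). By (A$_{TV}$) and (\ref{exact}), we may take $W_n=W$. Consider the points $w$ with the following three properties:
\begin{itemize}
\item $P_t(w')\in M(P_0(w))$ for all $(t,w')$ near $(0,w)$ with $t>0$;
\item the map $(t,w')\mapsto P_t(w')$ is $C^1$ there;
\item the derivative $DP_t(w')$ converges as $(t,w')\to(0,w)$.
\end{itemize}
Each holds for almost every $w$, by Lemma~\ref{stabilization}. For the first we use (\ref{same cell}). For the second we use that a tame map is $C^1$ outside a closed tame set with empty interior. For the third we use that $DP_t$ is bounded.

These points form a tame set, so its interior also has full measure. Removing a further closed null set, we obtain an open set $\Omega$ of full measure on which, locally, the maps $P_t$ and $P_0$ take values in one attainable cell $M$, $P_t\to P_0$ in $C^1$, and $DP_0$ has constant rank. This rank is $\dim M$. Otherwise, by the constant rank theorem, $\hu$ would fall in a null subset of $M$ with positive probability.

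Hence near each point of $\Omega$ we can add linear coordinates $\Lambda$ so that $(P_0,\Lambda)$ is a diffeomorphism onto an open subset of $M\times\R^{p-\dim M}$. On a smaller ball and for small $t$, the maps $(P_t,\Lambda)$ are diffeomorphisms converging to it in $C^1$. Take a continuous density with compact support in this ball. By change of variables and Scheff\'e's lemma, its images under $(P_t,\Lambda)$ converge in total variation, and so do its images under $P_t$. By a partition of unity, finite sums of such densities approximate the density of $W$ in $L^1$. This proves v).
\end{proof}

\begin{remark}
The extra hypothesis for vi) cannot be dropped. For $f(x)=\max\{\|(x_1,x_2)\|,x_3\}$ and $\beta^0=0$, we have $f_t=f_0$, so (H) holds. The vector $\hu$ falls on the surface of the cone $\{\|(x_1,x_2)\|\le x_3\}$, away from its apex, with positive probability. With discrete data, the $\hu_n$ take only countably many values. The open cone, together with the boundary rays through these values, is a convex set on which convergence fails. The next theorem shows that this cannot happen if (H) holds at every signal.
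\end{remark}

\subsection{Flatness of the kinks}

Let $U_x=(\parl\partial f(x))^\perp$ be the pattern space of $f$ at $x$, as in \cite{HWBK24}.

\begin{theorem}\label{flat}
Let $f$ be tame and convex. For each $\beta^0\in\R^p$, let a model satisfying (A) be given.
\begin{enumerate}
\item[i)] If $\hu_n$ converges on all hyperplanes through the origin for every $\beta^0$, then there are only finitely many affine spaces $x+U_x$. In particular, $f$ is differentiable outside a finite union of hyperplanes.
\item[ii)] If (H) holds at every $\beta^0$, then $\hu_n$ converges on all convex Borel sets for every $\beta^0$.
\item[iii)] Let $f=\max\{\phi_1,\dots,\phi_N\}$ with differentiable convex $\phi_i$. Then the following are equivalent: $\hu_n$ converges on all convex Borel sets for every $\beta^0$; (H) holds at every $\beta^0$; $f$ is differentiable outside a finite union of hyperplanes.
\end{enumerate}
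\end{theorem}

\begin{proof}
i) Let $\Sigma_d=\{x:\dim\partial f(x)=d\}$. The graph of $\partial f$ has dimension $p$, so $\dim\Sigma_d\le p-d$. Fix $x\in\Sigma_d$, take $\beta^0=x$, and write $U=U_x$. For $u\in U$ we have $\partial f_0(u)=\partial f(x)$. Choose the partition so that $U$ is a union of cells. Any cell that is open in $U$ is then attainable.

By (\ref{subspace}), Proposition~\ref{cellwise} and Lemma~\ref{D}, there is $u\in U$ such that $\partial f(x+tu')\Hto\partial f(x)$ as $t\downarrow0$ and $u'\to u$ in $U$. Convex sets close to $\partial f(x)$ have dimension at least $d$. So $\dim\partial f\ge d$ on a non-empty relatively open subset of $x+U$. At almost every point $z$ of this subset, the restriction of $f$ to $x+U$ is differentiable. There $\parl\partial f(z)\subset U^\perp$, and comparing dimensions gives $z+U_z=x+U$.

Thus every fiber of the tame map $z\mapsto z+U_z$ on $\Sigma_d$ has dimension $p-d$. The image has dimension zero and is therefore finite.

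ii) Hyperplanes are tame, so Theorem~\ref{criterion} and i) show that there are finitely many spaces $U_x$. Fix $\beta^0$ and an attainable cell $M$. For almost every $u\in M$ we have $D(u)=\partial f_0(u)$, and all the functions $f_{t_n}|_M$ are differentiable at $u$. Then $\parl\partial f_{t_n}(u)$ lies in $(T_uM)^\perp$ and has dimension at least $k(u)$ for large $n$. Hence $T_uM=U_{\beta^0+t_nu}$.

So $T_uM$ takes finitely many values on a dense subset of $M$. By continuity and connectedness it is constant. It also contains $u$, because $\langle v,u\rangle=f_0(u)$ for all $v\in\partial f_0(u)$. Therefore $M$ is an open subset of a linear subspace, and Theorem~\ref{criterion} vi) applies.

iii) By i) and ii), it suffices to derive (\ref{hausdorff}) for all $\beta^0$ and $u$ from the last condition. Let $Q$ be an open chamber of the hyperplane arrangement with $\beta^0\in\overline Q$. On $Q$ the gradient $\nabla f$ is continuous and agrees at each point with some $\nabla\phi_i$. On the connected set $Q\cap B_\delta(\beta^0)$, with $\delta$ small, it therefore stays near a single one of the vectors $\nabla\phi_i(\beta^0)$. So $\nabla f$ has a limit $a_Q$ at $\beta^0$ within $Q$.

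It follows that $f_0=\langle a_Q,\cdot\rangle$ on the cone generated by $\overline Q-\beta^0$. Hence $\partial f_0(u)$ is the convex hull of those $a_Q$ whose cone contains $u$. For such $Q$ and small $t$ we have $\beta^0+tu\in\overline Q$. The set $\partial f(\beta^0+tu)$ then contains a limit of gradients from $Q$, which is within $o(1)$ of $a_Q$. Convexity and (\ref{outer}) give (\ref{hausdorff}).
\end{proof}

\begin{example}
Relation (\ref{hausdorff}) holds for all $\beta^0$ and $u$ if $f$ is polyhedral, or if $f$ is a norm that is differentiable away from $0$. By the sum and chain rules, this property is preserved by composition with linear maps, and by forming $\psi(\phi_1,\dots,\phi_m)$ with $\psi$ convex, non-decreasing and $C^1$. Theorem~\ref{flat} ii) thus covers the overlapping and sparse group Lasso, isotropic total variation, and the exclusive Lasso $\sum_G\|\beta_G\|_1^2$.

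The nuclear norm and group SLOPE have infinitely many pattern spaces, apart from degenerate cases. By part i), convergence on convex sets fails for them at some $\beta^0$. Finally, iii) does not extend to all tame penalties. The function $(x_1^4+x_2^2)^{1/2}$ has a single kink, at $0$. There $f_0(u)=|u_2|$, while $D(u)=\{0\}$ at non-zero points of the first axis, so (H) fails.
\end{example}

\section{General convex penalty}

We now drop tameness and assume that $\partial f(\beta^0)$ is a polytope. This holds for every maximum of finitely many differentiable convex functions, the class introduced in Section 4.4 of \cite{HWB23}.

\begin{theorem}\label{polytope}
Let $f$ be convex, let $\partial f(\beta^0)$ be a polytope, and assume (A$_{TV}$). Then (H) is equivalent to each of the statements v), vi), vii) of Theorem~\ref{criterion}.
\end{theorem}

\begin{proof}
Since v) $\Rightarrow$ vi) $\Rightarrow$ vii), we need (H) $\Rightarrow$ v) and vii) $\Rightarrow$ (H). We may take $W_n=W$ and, after a linear change of variables, $C=\mathbb I$.

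The relative interiors of the normal cones of the polytope partition $\R^p$. Let $M$ be one of them, put $U=\operatorname{span}M$, and write $W=(\xi,\eta)\in U\times U^\perp$. For $u\in M$ we have $\partial f_0(u)=\{a\}\times F$, where $a\in U$ and $F$ is a polytope with non-empty interior in $U^\perp$. Thus
\[
\{\hu\in M\}=\{\xi\in a+M,\ \eta\in F\},
\]
and $\hu=\xi-a$ on this event.

Let $q_n$ be the proximal map of $f_{t_n}|_U$. It is $1$-Lipschitz, and on $a+M$ it converges locally uniformly to $x\mapsto x-a$. Take a closed ball $Q\subset a+M$. By Brouwer's theorem, $q_n(Q)$ contains a ball $Q_n$ concentric with $Q-a$ whose radius tends to that of $Q$. Since $q_n$ does not increase volume, the image under $q_n$ of the Lebesgue measure on $Q$ dominates the Lebesgue measure on $Q_n$. This image therefore converges in total variation to the Lebesgue measure on $Q-a$. By approximation in $L^1$, the law of $(q_n(\xi),\eta)$ on the event $\{\hu\in M\}$ converges in total variation to that of $(\hu,\eta)$ on this event.

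Let $G_n(u)$ be the projection of $\partial f_{t_n}(u)$ onto $U^\perp$. We have
\[
\hu_n\in U\iff\hu_n=q_n(\xi)\iff(\xi-q_n(\xi),\eta)\in\partial f_{t_n}(q_n(\xi)).
\]
If $f_{t_n}|_U$ is differentiable at $q_n(\xi)$, the last condition reads $\eta\in G_n(q_n(\xi))$. A convex function is differentiable almost everywhere. The convergence in total variation now gives, uniformly over Borel sets $A\subset U$,
\begin{equation}\label{key}
\Prob[\hu\in M,\ \hu_n\in A]=\Prob[\hu\in M\cap A,\ \eta\in G_n(\hu)]+o(1).
\end{equation}

Given $\hu=u\in M$, the vector $\eta$ has a positive continuous density on $F$. Hence
\begin{equation}\label{fill}
\Prob[\hu\in M,\ \eta\notin G_n(\hu)]\to0
\end{equation}
if and only if the volume of $F\setminus G_n(\hu)$ tends to $0$ in probability on $\{\hu\in M\}$. The sets are convex and satisfy (\ref{outer}), so this is equivalent to (H) on that event.

If (H) holds, then (\ref{key}) and (\ref{fill}), summed over $M$, give v). If vii) holds, then (\ref{subspace}) and (\ref{key}) with $A=U$ give (\ref{fill}) for every $M$, which is (H).
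\end{proof}

\section{Discussion}

For tame penalties, the existence of a limiting pattern and the validity of the plug-in rule are separate matters. The first always holds, and the second is equivalent to Hausdorff convergence of the subdifferentials at $\hu$. When distinct kinks merge in the limit, as in Example~\ref{sparse low rank}, simulating (\ref{limit}) alone can misstate error rates, and the subgradient $\hv$ has to be recorded too. For semialgebraic penalties and patterns, the sets $\Gamma_\pp$ can in principle be found by quantifier elimination. Practical descriptions for sums of penalties would be useful.

We have no criterion for convex penalties that are neither tame nor covered by Theorem~\ref{polytope}. The Appendix shows that (H) is not one.

\appendix
\section{Appendix}
\subsection{Hausdorff convergence alone is not enough}

\begin{proposition}
There is a convex function $f$ on $\R^3$ that satisfies (\ref{hausdorff}) for every $\beta^0$ and every $u$, and has the following property. For least squares with standard Gaussian noise, $C=\mathbb I$ and $\beta^0=0$, the sequence $\Prob[\hb_{n,3}=0]$ does not converge.
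\end{proposition}

\begin{proof}
Let $K$ be the cylinder $\{v_1^2+v_2^2\le1,\ |v_3|\le1\}$. Its support function is the group Lasso norm $h(u)=\|(u_1,u_2)\|+|u_3|$. Let $E$ be a closed nowhere dense subset of the unit circle with length $|E|>0$, and put $\epsilon_j=4^{-j}$.

\emph{Polytopes.} Choose a polygon $Q_j$ circumscribed about the unit circle and contained in the disc of radius $1+\epsilon_j/4$, with all edge normals outside $E$. For odd $j$, let $K_j$ be the prism $(1+\epsilon_j)(Q_j\times[-1,1])$.

For even $j$, mark the side faces of this prism whose base edges have a radial projection that meets $E$. Their total area is at least $2|E|$, and their normals are within $o(1)$ of $E$. Obtain $K_j$ by erecting a low pyramid on each marked face, with its apex over the center. Take the pyramids so low that:
\begin{enumerate}
\item[a)] $K_j\subset(1+2\epsilon_j)K$ is convex, and each marked face is replaced by four triangular facets;
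\item[b)] the horizontal unit vectors $u$ for which an apex maximizes $\langle\cdot,u\rangle$ over $K_j$ lie outside $E$, and within $o(1)$ of $E$;
\item[c)] the outer unit normals $\nu$ of the upper and lower triangles satisfy $0<|\nu_3|\le1/j$.
\end{enumerate}
Let $h_j$ be the support function of $K_j$, so that $(1+\epsilon_j)h\le h_j\le(1+2\epsilon_j)h$. Since $E$ is closed, a fixed horizontal direction $u$ occurs in b) for only finitely many $j$. Hence $\partial h_j(u)$ contains a whole vertical edge of the prism for all large $j$.

\emph{The penalty.} Put $c_j=4^{-j^3}$ and $f=\sup_{j\ge1}(h_j-c_j)$. The $j$-th term dominates all later terms where $h\ge2c_j/\epsilon_j$, and all earlier terms where $h\le c_{j-1}$. It follows that $f(0)=0$ and $f'(0;\cdot)=h$. It also follows that $f$ is polyhedral near every $\beta^0\ne0$, so (\ref{hausdorff}) holds at these points.

Let $\beta^0=0$. For $u=0$, (\ref{hausdorff}) is an identity. For $u\ne0$, we have $\partial f(tu)\supset\partial h_{j(t)}(u)$ for some $j(t)\to\infty$ as $t\downarrow0$. For horizontal $u$ this set eventually contains a vertical edge. For vertical $u$ it contains the top or bottom face of the prism. For all other $u$, the set $\partial h(u)$ is a single point. In each case (\ref{outer}) yields (\ref{hausdorff}).

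\emph{The estimator.} By Lemma~\ref{losses} we may replace $\hu_n$ by $P_{t_n}(W)$, where $W\sim\mathcal N(0,\mathbb I_3)$. Consider the sample sizes $n_j=\tau_j^{-2}$, where $\tau_j=c_j/\epsilon_j^2$ and $j\ge2$. The function $f_{\tau_j}-h_j$ is constant on $\{2\epsilon_j\le h\le c_{j-1}/\tau_j\}$, and these sets exhaust $\R^3\setminus\{0\}$. So on any compact set disjoint from $K$, for large $j$,
\[
P_{\tau_j}(w)=w-\Pi_{K_j}(w),
\]
where $\Pi_{K_j}$ is the Euclidean projection. On $K$ we have $P_{\tau_j}=0$. Along odd $j$ this gives $\Prob[\hb_{n_j,3}=0]\to\Prob[|W_3|\le1]$.

For even $j$, let $A_j$ consist of the points $x+s\nu$, where $x$ lies in an upper or lower triangle with normal $\nu$, and $1\le s\le2$. These triangles have at least half the area of the marked faces. Thus the sets $A_j$ are uniformly bounded and have volume at least $|E|$, so $\Prob[W\in A_j]\ge c$ for some $c>0$. On $A_j$ we have $|w_3|\le1+o(1)$, and $P_{\tau_j}(w)=s\nu$ has a non-zero third coordinate. If $|w_3|>1$, the third coordinate is also eventually non-zero, because $P_{\tau_j}(w)\to P_0(w)$. Therefore, along even $j$,
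\[
\limsup\,\Prob[\hb_{n_j,3}=0]\le\Prob[|W_3|\le1]-c.\qedhere
\]
\end{proof}

\end{document}
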